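# HOW FAST CAN AN ACTIVE MANIFOLD BE IDENTIFIED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hare and Lewis showed that several classical algorithms, when they converge to a nondegenerate critical point of a prox-regular partly smooth problem, reach its active manifold in finitely many steps. We determine how small the number of steps can be made for convex problems accessed through proximal gradient steps with fixed step size $1/L$ and the resulting function values. Let $d$ bound the dimension of the manifold, let $D$ bound the initial distance to the minimizer, and let $\delta$ be a margin quantifying nondegeneracy and identifiability. If $\kappa=LD/\delta\ge1$ and the ambient dimension is unrestricted, the optimal worst-case number of steps is, up to absolute constants,
$$\min\{\sqrt{(d+1)\kappa},\ \kappa\}.$$
The lower bound holds for randomized methods. It is attained by a deterministic method that knows $L,D,\delta$ and $d$. The manifold may be curved, and no growth condition along it is required. Only oracle calls are counted.

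*Key words:* Active Manifold Identification, Partly Smooth, Oracle Complexity, Lower Bounds, Cutting Planes

## 1. Introduction

Consider minimizing a convex function $f$, with $L$-Lipschitz gradient, over the nonnegative orthant. Suppose a minimizer at distance $D$ from the starting point has $d$ positive coordinates, and the multipliers of all the other coordinates are at least of order $\delta$. The active manifold is the coordinate subspace on which those other coordinates vanish. A projected gradient step lands on it once the error in the objective is a small multiple of $\delta^2/L$. Writing $\kappa=LD/\delta$, the standard convergence rates therefore give identification after $O(\kappa^2)$ steps, or $O(\kappa)$ steps with acceleration. Neither estimate involves $d$. We ask whether a manifold of small dimension can be found sooner, and by how much.

Finite identification goes back to Rockafellar [1] and Bertsekas [2], and was developed by Burke and Moré [3] and Wright [4], among others. Hare and Lewis [5] placed these results in a single framework, prox-regular partial smoothness. Their theorems treat a one-point manifold (finite termination) and a manifold of positive dimension alike, and give no iteration count.

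Later work supplies counts for particular algorithms. Liang, Fadili and Peyré [6, Prop 3.6] obtain a bound of order $\kappa^2$ for the proximal gradient method, under structural assumptions on the nonsmooth term. Nutini, Schmidt and Hare [7] obtain a bound logarithmic in $\kappa$, multiplied by a condition number, under strong convexity. Sun, Jeong, Nutini and Schmidt [8] treat accelerated and other proximal methods, and Díaz, Izquierdo Lehmann, Lu and Yang [9] treat primal-dual methods under an error bound. Without a growth assumption, the best general bound we know is the $O(\kappa)$ that follows from FISTA [10]. When $d=0$ the minimizer is sharp, and restarting [11] improves this to $O(\sqrt\kappa)$.

We show that the optimal count for convex partly smooth problems has order $\min\{\sqrt{(d+1)\kappa},\kappa\}$, with no logarithmic factor. Thus a manifold of any fixed dimension can be identified at the rate previously available for a single point, although FISTA needs order $\kappa$ steps already for $d=1$. On the other hand, no method can avoid the factor $\sqrt{d+1}$ in the range $d\le\kappa$.

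The lower bound concerns proximal gradient steps with one fixed step size, taken from arbitrary points. It covers the proximal point method of [5] and every acceleration of it built from the same proximal mapping. It does not cover methods that use Hessians, vary the proximal parameter, or have a formula for the nonsmooth term. The matching algorithm is conceptual, since it computes centers of gravity between oracle calls.

### 1.1. *Notation*

We minimize $F=f+g$ on $\mathbf R^n$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, closed and convex. The *gap* of a point $x$ is $F(x)-\min F$. The *proximal gradient step* is
$$G(z):=\arg\min_y\Big\{\langle\nabla f(z),y\rangle+g(y)+\tfrac L2|y-z|^2\Big\}.$$
This is a gradient projection step when $g$ is an indicator function, and a proximal point step when $f=0$. It satisfies [10, Lem 2.3]
$$\tfrac2L\big(F(G(z))-F(v)\big)\le|z-v|^2-|G(z)-v|^2\qquad\text{for all }z,v.\tag{1}$$
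We write $P_T$ for the orthogonal projection onto a subspace $T$. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Definitions and Tools

A convex function $F$ is *partly smooth* at $\bar x$ relative to a set $\mathcal M$ [12] if $\mathcal M$ is a $\mathcal C^2$ manifold around $\bar x$ on which $F$ is $\mathcal C^2$, the map $\partial F$ is continuous at $\bar x$ relative to $\mathcal M$, and the affine hull of $\partial F(\bar x)$ is a translate of the normal space $N_{\mathcal M}(\bar x)$. A minimizer $\bar x$ is *nondegenerate* if $0\in\operatorname{rint}\partial F(\bar x)$.

At such a minimizer, [5, Thm 1] shows that any sequence with $y_k\to\bar x$, $F(y_k)\to F(\bar x)$ and $\operatorname{dist}(0,\partial F(y_k))\to0$ eventually lies in $\mathcal M$. To count iterations we quantify both the hypothesis and the conclusion.

**Definition 2.1 (Margin)** *Let $F$ be partly smooth at a minimizer $\bar x$ relative to $\mathcal M$. We say $\bar x$ has* margin *$\delta>0$ if*

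(a) *$\partial F(\bar x)$ contains every vector in $N_{\mathcal M}(\bar x)$ of norm at most $\delta$; and*

(b) *$\mathcal M$ contains every point $x$ with gap less than $\delta^2/L$ and $\operatorname{dist}(0,\partial F(x))<\delta$.*

Condition (b) is related to the modulus of identifiability of Lewis and Tian [13]. A unique nondegenerate minimizer of a convex partly smooth function always has a positive margin, because minimizing sequences converge to it and [5, Thm 1] applies. For sign constraints, the multipliers supply a margin.

**Example 2.1 (Sign Constraints)** Let $f$ be $\mathcal C^2$ and let $g$ be the indicator function of $\mathbf R^n_+$. Suppose $\partial_if(\bar x)\ge3\delta$ whenever $\bar x_i=0$, and let $\mathcal M$ be the subspace on which these coordinates vanish. Condition (a) is immediate. The gap of a feasible point $x$ is at least
$$f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle\ge|\nabla f(x)-\nabla f(\bar x)|^2/(2L).$$
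So if the gap is below $\delta^2/L$ and $\bar x_i=0$, then $\partial_if(x)>(3-\sqrt2)\delta>\delta$. If also $x_i>0$, every subgradient at $x$ has norm greater than $\delta$. This proves (b). □

**Definition 2.2 (Problems and Methods)** *A problem is* admissible *for the data $(x_0,L,D,\delta,d)$ if it has a minimizer $\bar x$, with $|\bar x-x_0|\le D$, that has margin $\delta$ relative to a manifold $\mathcal M$ of dimension at most $d$.*

*A* method *knows $n$ and the data. At each* call *it chooses a query point $z\in\mathbf R^n$ and receives the* iterate *$G(z)$ and the value $F(G(z))$. Each query is a measurable function of the previous answers and, for a randomized method, a random seed.*

Throughout we write
$$p:=d+1,\qquad \kappa:=LD/\delta,\qquad N_*:=\min\{\sqrt{p\kappa},\kappa\},$$
and assume $\kappa\ge1$.

**Theorem 1 (Complexity of Identification)**

(i) *There is a deterministic method such that, in every dimension and on every admissible problem, all iterates after the first $CN_*$ lie on $\mathcal M$.*

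(ii) *If $n$ is sufficiently large in terms of $d$ and $\kappa$, then for every randomized method there is an admissible problem, with $f=0$, on which with probability at least $0.99$ no iterate of index less than $\lfloor N_*/500\rfloor$ lies on $\mathcal M$.*

We prove (i) in Section 3 and (ii) in Section 4. Replacing $F$ by $x\mapsto(L/\delta^2)F(x_0+\delta x/L)$, we assume in all lemmas and proofs that
$$x_0=0,\qquad L=\delta=1,\qquad D=\kappa .$$

**Lemma 2** *On an admissible problem, if $x$ has gap less than $1/2$, then $G(x),G(G(x)),\dots$ all lie on $\mathcal M$.*

**Proof:** Put $y=G(x)$. By (1), $|y-x|^2\le2(F(x)-F(y))<1$, and in particular $F(y)\le F(x)$. The vector $(x-\nabla f(x))-(y-\nabla f(y))$ belongs to $\partial F(y)$. Its norm is at most $|x-y|$, since $I-\nabla f$ is nonexpansive. Condition (b) gives $y\in\mathcal M$, and the argument repeats. □

## 3. Algorithms

Let $T$ be the tangent space to $\mathcal M$ at $\bar x$, and put $\mathcal A=\bar x+T$. Condition (a) and the subgradient inequality give
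$$F(x)-\min F\ge\delta\operatorname{dist}(x,\mathcal A)\qquad\text{for all }x.\tag{2}$$
So even when $\mathcal M$ is curved, the level sets of $F$ lie in tubes around one affine subspace of dimension at most $d$. The difficulty is that this subspace is unknown.

### 3.1. *Accelerated Methods*

We use FISTA [10] in the following form. Let $\alpha_0=0$, and let $\alpha_j\ge1$ solve $\alpha_j^2-\alpha_j=\alpha_{j-1}^2$. This sequence increases, with $\alpha_1=1$ and $\alpha_j\ge j/2$. A *run of length $m$ from $y$* sets $w_0=z_0=y$ and, for $j=1,\dots,m$,
$$w_j=G\big((1-\alpha_j^{-1})w_{j-1}+\alpha_j^{-1}z_{j-1}\big),\qquad z_j=\alpha_jw_j-(\alpha_j-1)w_{j-1}.$$
The standard estimate holds for any comparison point.

**Lemma 3** *For $j\ge1$ we have $w_j\in\operatorname{conv}\{z_1,\dots,z_j\}$, and for every $u\in\operatorname{dom}F$,*
$$2\alpha_j^2\big(F(w_j)-F(u)\big)\le|y-u|^2-|z_j-u|^2.$$

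**Proof:** The first claim follows from $w_j=(1-\alpha_j^{-1})w_{j-1}+\alpha_j^{-1}z_j$. Apply (1) to the $j$th step with $v=(1-\alpha_j^{-1})w_{j-1}+\alpha_j^{-1}u$. Convexity gives
$$2\alpha_j^2(F(w_j)-F(u))-2\alpha_{j-1}^2(F(w_{j-1})-F(u))\le|z_{j-1}-u|^2-|z_j-u|^2,$$
where the second term is absent for $j=1$. Now sum. □

A run of length $m$ from $0$ thus reaches gap at most $2\kappa^2/m^2$. With Lemma 2, this identifies $\mathcal M$ in $O(\kappa)$ calls. The usual momentum schemes can do no better, even on a line.

**Example 3.1 (Momentum and a One-Dimensional Manifold)** For $0<\epsilon\le1$, minimize $f(u,v)=3v+\frac14(v-\epsilon u)^2$ subject to $v\ge0$. We may take $L=1$, and the origin has margin $1$ relative to the line $v=0$.

On the line $\epsilon u-v=6/(1+\epsilon^2)$, the gradient is the constant vector $3\epsilon(1,\epsilon)/(1+\epsilon^2)$, which is parallel to that line. Start on it at height $v=3$, so that we may take $\kappa=10/\epsilon$. Consider any scheme
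$$x_{j+1}=G(x_j+\beta_j(x_j-x_{j-1})),\qquad \beta_j\in[0,1],\quad x_{-1}=x_0.$$
Until the constraint becomes active, the iterates stay on the line and step $j$ lowers $v$ by less than $3j\epsilon^2$. Identification therefore takes more than $\kappa/10$ steps. □

### 3.2. *Cutting Plane Methods*

The center of gravity method converges at a rate governed by the ambient dimension [14]. Bubeck and Lee [15] combine cutting plane ideas with fast gradient methods, and Gladin [16] gives a cutting plane method whose working subspace grows and adapts to low-dimensional gradient structure. Our subgradients have no such structure: those at $\bar x$ alone span $T^\perp$. We instead build a subspace from points known to be near $\mathcal A$.

We first isolate the geometry. Let $\mathcal A=\bar x+T$ be an unknown affine subspace of dimension at most $p$. A *cut* is a closed halfspace $H$ containing the unit ball around $\bar x$. Its *depth* at $x$ is $\operatorname{dist}(x,H)$. A *probe* is a pair $(x,h)$ with $h\ge1$. A *valid answer* to it is a cut whose depth at $x$ is

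- at least $1$ in every case, and
- at least $h$ if $\operatorname{dist}(x,\mathcal A)>12h$.

Section 3.3 will show that calls supply valid answers for as long as they fail to halve the gap. The next theorem limits how long that can be.

**Theorem 4** *Suppose $\sigma\ge2$ and $|\bar x|\le\sigma\sqrt p$. There is a deterministic strategy for choosing probes, using only $p$, $\sigma$ and the previous answers, for which any sequence of valid answers has length at most $Cp\log^4\sigma$.*

Let $\gamma$ be the Gaussian measure with mean $0$ and covariance $\sigma^2I$. We use three published facts. In the first two, $\pi$ is $\gamma$ conditioned on a convex set of positive measure.

- (Grünbaum's inequality, in the log-concave form of [17, Lem 5.12].) A halfspace whose boundary contains the mean of $\pi$ has $\pi$-measure between $1/e$ and $1-1/e$.
- (Brascamp and Lieb [18].) For each unit vector $a$, the variance of $\langle a,\cdot\rangle$ under $\pi$ is at most $\sigma^2$.
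- (Šidák [19].) The $\gamma$-measure of a finite intersection of slabs symmetric about $0$ is at least the product of their measures.

We also need a counting lemma. Its determinant argument resembles the analysis of greedy reduced bases in [20].

**Lemma 5** *Let $x_0=0$, let $\lambda\ge2$, and suppose the points $x_1,\dots,x_\nu$ satisfy $\sum_i|x_i-x_{i-1}|\le p\lambda$ and*
$$r_i:=\operatorname{dist}(x_i,\operatorname{span}\{x_0,\dots,x_{i-1}\})\ge\max\{1,\ 16\operatorname{dist}(x_i,\mathcal A)\}.$$
*Then $\nu\le Cp\log^2\lambda$.*

**Proof:** Since $r_i\le|x_i-x_{i-1}|$, at most $p$ indices have $r_i\ge\lambda$. Group the others by the condition $s\le r_i<2s$, for $s=1,2,4,\dots$. There are at most $1+\log_2\lambda$ groups.

Consider a group of $k+1\ge2$ points, with consecutive differences $y_1,\dots,y_k$. Each $y_j$ is at distance at least $s$ from the span of its predecessors, so these vectors span a parallelepiped of volume at least $s^k$. Moreover,
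$$|P_{T^\perp}y_j|\le s/4,\qquad ks\le\sum_j|y_j|\le p\lambda .$$
Put $\epsilon=ks/(4p\lambda)<1$. The map $B=\epsilon P_T+P_{T^\perp}$ has at most $p$ singular values equal to $\epsilon$, and the rest equal $1$. It therefore multiplies $k$-dimensional volumes by at least $\epsilon^p$. Hadamard's inequality and the arithmetic-geometric mean inequality give
$$\epsilon^ps^k\le\prod_j|By_j|\le\Big(\frac{\epsilon p\lambda}k+\frac s4\Big)^k=(s/2)^k.$$
Hence $k\le p\log_2(4p\lambda/(ks))$. Whether $k\le p$ or $k>p$, it follows that $k\le p\log_2(4\lambda)$. Summing over the groups proves the lemma. □

**Proof of Theorem 4:** The strategy maintains a polyhedron $X$ and a subspace $W$, initially $\mathbf R^n$ and $\{0\}$. It proceeds in rounds. At the start of a round, let $z$ be the mean of $\gamma$ conditioned on $X$, and set
$$Z=\{z+v: v\in W^\perp,\ |v|\le\sigma\},\qquad Q=\mathbf R^n.$$
Then repeat the following steps.

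1. If $Z\cap Q=\emptyset$, choose a unit vector $a$ with $\langle a,q-x\rangle\ge0$ for all $q\in Q$ and $x\in Z$. Intersect $X$ with $\{x:\langle a,x-z\rangle\ge0\}$. The round ends with a *separation*.
2. Otherwise, let $x$ be the point of $Z\cap Q$ nearest to $W$. Put $r=\operatorname{dist}(x,W)$ and $h=\max\{1,r/192\}$, and probe $(x,h)$.
3. If the answer has depth at least $h$, intersect $Q$ with it. If not, replace $W$ by $W+\mathbf Rx$, and the round ends by *recording* $x$.

Assume all answers are valid.

*Length of a round.* The point $x$ in Step 2 is the projection of $P_Wz$ onto the convex set $Z\cap Q$. The next point $x'$ probed in the same round belongs to this set and satisfies $|x'-x|\ge h$. Its distance $r'$ from $W$ therefore satisfies
$$r'^2\ge r^2+\max\{1,r^2/192^2\}.$$
From the second probe on, $r$ is at least $1$ and grows geometrically. On $Z$ it varies by at most $2\sigma$. So a round contains at most $C\log\sigma$ probes.

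*Number of records.* Suppose $K$ rounds are completed, and $\nu$ of them record a point. At a recorded point we have $h>1$, so $r>192$ and $\operatorname{dist}(x,\mathcal A)\le12h=r/16$.

A separation retains at least the fraction $1/e$ of the measure of $X$. By the variance bound, the new mean $z'$ satisfies $\langle u,z'-z\rangle^2\le e\sigma^2$ for each unit vector $u$. Thus the mean, which starts at $0$, moves by at most $2\sigma$ in each round. Each recorded point is within $\sigma$ of the current mean. The path from $0$ through the recorded points therefore has length at most $4\sigma K$, and Lemma 5 gives
$$\nu\le Cp\log^2(2+4\sigma K/p).\tag{3}$$

*Number of separations.* Now let $W$ and $X$ have their values after round $K$, so that $\dim W=\nu$. Denote the vectors and means used in the separations by $a_i$ and $z_i$. Every set $Q$ contains the unit ball around $\bar x$, and the subspace only grows. Step 1 thus gives
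$$\langle a_i,\bar x-z_i\rangle\ge c_i:=1+\sigma|P_{W^\perp}a_i|.$$
Hence $X$ contains $\bar x+Y$, where $Y=\{y:|\langle a_i,y\rangle|\le c_i\text{ for all }i\}$. Averaging the Gaussian density at $\bar x+y$ and $\bar x-y$ shows
$$\gamma(\bar x+Y)\ge e^{-|\bar x|^2/(2\sigma^2)}\gamma(Y)\ge e^{-p/2}\gamma(Y).$$

Let $B=\sigma^{-1}P_W+P_{W^\perp}$. Since $|By|\le|y|$, a change of variables gives $\gamma(Y)\ge\sigma^{-\nu}\gamma(B^{-1}Y)$. The set $B^{-1}Y$ is the intersection of the $K-\nu$ slabs $|\langle Ba_i,y\rangle|\le c_i$. As $\sigma|Ba_i|\le c_i$, each slab extends at least one standard deviation on either side of $0$, and so has measure greater than $2/3$. The inequalities of Šidák and Grünbaum now yield
$$e^{-p/2}\sigma^{-\nu}(2/3)^{K-\nu}\le\gamma(X)\le(1-1/e)^{K-\nu}.$$
Because $2/3>1-1/e$, we obtain $K\le C(p+\nu\log\sigma)$. Together with (3), this gives
$$K/p\le C\log\sigma\,\log^2(2+4\sigma K/p).$$
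If $K/p\le\sigma$, the right side is at most $C\log^3\sigma$. If $K/p>\sigma$, it is at most $C\log^3(K/p)$, which forces $K/p\le C$. In both cases $K\le Cp\log^3\sigma$. Multiplying by the length of a round, and allowing one unfinished round, completes the proof. □

### 3.3. *A Combined Method*

For quadratic functions, conjugate gradients can dispose of a few small eigenvalues at a limited cost for each [21]. Theorem 6 is a nonquadratic counterpart, in which the directions of $T$ play the role of the exceptional eigenvectors. It uses only inequality (2).

**Theorem 6** *Suppose (2) holds for an affine subspace $\mathcal A$ of dimension at most $d$ through a minimizer $\bar x$ with $|\bar x-x_0|\le D$. Given the data and $\varepsilon>0$, a deterministic method finds a point of gap at most $\varepsilon$ within*
$$C\sqrt{p\kappa}+Cp\log^5\Big(2+\frac{\delta D}{p\varepsilon}\Big)$$
*calls.*

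The proof repeatedly halves the gap. To answer a probe at $x$, we shrink both $x$ and $\bar x$ towards a point of small gap. A shallow cut between the shrunken points then becomes a deep cut between the original ones.

**Lemma 7** *In the setting of Theorem 6, suppose we know $\Delta>0$ and an iterate $b$ of gap at most $\Delta$. Then we can find an iterate of gap at most $\Delta/2$ within*
$$Cp\,(1+\sqrt\Delta)\log^4\big(2+2\kappa/(p\Delta)\big)$$
*calls.*

**Proof:** Set
$$m=\lceil\sqrt{2\Delta}\,\rceil,\qquad\rho=\alpha_m\sqrt{2\Delta},\qquad\eta=\tfrac12\rho\sqrt p,\qquad\sigma=2+\frac{2\kappa}{p\Delta}.$$
Then $\rho\ge\Delta$ and $|\bar x|\le\eta\sigma\sqrt p$. We follow the strategy of Theorem 4 with $\eta$ as the unit of length. Suppose, for now, that $b$ and all iterates produced have gap greater than $\Delta/2$. We show how to answer the probes.

Given $x$ and $t\in(0,1]$, perform a run of length $m$ from $y=b+t(x-b)$. The point $u=b+t(\bar x-b)$ satisfies
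$$u-y=t(\bar x-x),\qquad F(u)\le F(b)-t\Delta/2.$$
Expanding the squares in Lemma 3 gives
$$2t\langle z_j-y,\bar x-x\rangle\ge|z_j-y|^2+2\alpha_j^2\big(F(w_j)-F(u)\big).\tag{4}$$
Whenever the right side is positive, $z_j\ne y$, and we write $a_j=(z_j-y)/|z_j-y|$.

To answer the probe $(x,h)$, first take $t=\rho/((h+1)\eta)$, which is at most $1$. There are three cases.

*Case 1: $|z_j-y|\ge3\rho$ for some $j$.* Since $F(w_j)-F(u)\ge-\Delta$, the right side of (4) is at least $|z_j-y|^2-\rho^2\ge2\rho|z_j-y|$.

*Case 2: $F(w_m)\ge F(b)+\Delta$.* For $j=m$, the right side of (4) is at least $|z_j-y|^2+\rho^2\ge2\rho|z_j-y|$.

In either case $\langle a_j,\bar x-x\rangle\ge\rho/t=(h+1)\eta$. So $\{q:\langle a_j,q-x\rangle\ge h\eta\}$ is a cut of depth $h$ in our units.

*Case 3: neither holds.* By Lemma 3, $|w_m-y|\le3\rho$. Also $w_m$ has gap at most $2\Delta$. Applying (2) at $w_m$ and at $b$ gives
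$$t\operatorname{dist}(x,\mathcal A)\le\operatorname{dist}(y,\mathcal A)+\operatorname{dist}(b,\mathcal A)\le3\rho+3\Delta\le6\rho.$$
Hence $\operatorname{dist}(x,\mathcal A)\le12h\eta$, and any cut of depth $1$ is a valid answer.

To find one, perform a new run with $t=1/(4p)$. If $F(w_m)\le F(b)-t\Delta/4$, replace $b$ by $w_m$ and try again. Each replacement lowers $F(b)$ by at least $\Delta/(16p)$, so there are at most $8p$ replacements over all probes. Otherwise $F(w_m)-F(u)\ge t\Delta/4$, and the right side of (4) for $j=m$ is at least
$$|z_m-y|^2+t\rho^2/4\ge\sqrt t\,\rho\,|z_m-y|.$$
Then $\langle a_m,\bar x-x\rangle\ge\rho/(2\sqrt t)=2\eta$, which gives a cut of depth $1$.

Thus any $\ell$ probes are answered validly within $m(2\ell+8p)$ calls. Choose $\ell$ just above the bound in Theorem 4, and execute the procedure with this budget, stopping early if an instruction is undefined. Our supposition would contradict Theorem 4. So the best iterate seen, including the initial $b$, has gap at most $\Delta/2$. □

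**Proof of Theorem 6:** A run of length $\lceil\sqrt{2p\kappa}\rceil$ from $0$ reaches gap at most $\kappa/p$. Apply Lemma 7 with $\Delta=2^{-i}\kappa/p$ for $i=0,1,\dots$, as long as $\Delta>\varepsilon$. Stage $i$ costs at most
$$C\big(p+2^{-i/2}\sqrt{p\kappa}\big)(i+2)^4$$
calls. Summing gives the stated bound. □

**Proof of Theorem 1(i):** If $p\ge\kappa$, a run of length $\lceil3\kappa\rceil$ reaches gap less than $1/2$. If $p<\kappa$, apply Theorem 6 with $\varepsilon=1/4$, and note that $p\log^5(2+4\kappa/p)\le C\sqrt{p\kappa}$. In both cases continue with ordinary proximal gradient steps and apply Lemma 2. □

## 4. Necessity of the Bound

We start from Nesterov's tridiagonal quadratic [22, Sec 2.1.2]. Its $d$ flattest directions will span the active manifold. It grows quickly enough in the other directions to conceal a sharp, partly smooth function placed beneath it. To handle randomized methods we use a random rotation and terms that vanish near zero, following Woodworth and Srebro [23]. We let the width of these flat regions grow with $|x|$, so that queries need not be bounded.

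The following theorem implies Theorem 1(ii).

**Theorem 8** *Let $k$ be an integer with $1\le k\le N_*/500$, and let $n$ be sufficiently large in terms of $d$ and $\kappa$. For every randomized method there is an admissible problem, with $f=0$, a unique minimizer and an affine active manifold $\mathcal M$, such that the following holds with probability at least $0.99$. The first $k$ query points and the first $k-1$ iterates all lie outside $\mathcal M$ and have gap at least $LD^2/(1024k^2)$.*

**Proof:** The construction uses a small number $\tau>0$. Its choice, and the constants in $O(\cdot)$, depend only on $k$, $d$ and $\kappa$.

*Step 1: a quadratic and a manifold.* Put $N=2k-1$, $a=\kappa/\sqrt k$ and $\xi_i=a(1-\frac i{2k})$ for $1\le i\le N$. Then $|\xi|^2\le2ka^2/3<\kappa^2$. Let $U$ be an $n\times N$ matrix with orthonormal columns $u_i$, and put $\bar x=U\xi$.

For $x\in\mathbf R^n$ write $t=U^{\top}x$, with the conventions $t_0=a$ and $t_{2k}=0$. Let $J$ be the $N\times N$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Define $E_0$ by
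$$\begin{aligned}32E_0(x)&=\sum_{i=0}^N(t_i-t_{i+1})^2-\frac{a^2}{2k}+|x|^2-\sum_{i=1}^Nt_i^2\\&=\langle J(t-\xi),t-\xi\rangle+|x-Ut|^2.\end{aligned}$$
For $1\le j\le N$, the vector $(\sin\frac{ij\pi}{2k})_i$ is an eigenvector of $J$ with eigenvalue $4\sin^2\frac{j\pi}{4k}\in[j^2/k^2,4]$.

Let $T_0$ be the span of the first $d'=\min\{d,k-1\}$ eigenvectors, and put $\mathcal M=\bar x+UT_0$. The Hessian of $E_0$ leaves $UT_0$ invariant and has norm at most $1/4$. Moreover,
$$E_0(x)\ge\frac{|x-\bar x|^2}{32k^2},\qquad E_0(x)\ge\mu\operatorname{dist}(x,\mathcal M)^2,\qquad\text{where }\ \mu:=\frac{(d'+1)^2}{32k^2}\le\frac1{32}.\tag{5}$$

Call $x$ *early* if $|t_i|\le\tau|x|$ for $k\le i\le N$. We claim that, for small $\tau$, every early point satisfies
$$x\notin\mathcal M\qquad\text{and}\qquad E_0(x)\ge\frac{\kappa^2}{256k^2}.\tag{6}$$

For the first claim, suppose $c\xi+w$, with $w\in T_0$, vanishes in coordinates $k,\dots,N$. Since $J\xi$ is supported in the first coordinate, $Jw$ vanishes in the $k-1$ coordinates $k+1,\dots,N$. A nonzero sine polynomial of degree at most $k-1$ has at most $k-2$ zeros in $(0,\pi)$. Hence $w=0$, and then $c=0$. So the map taking $(c,w)$ to these coordinates of $c\xi+w$ is injective. It follows that $0\notin\mathcal M$, and that $\max_{k\le i\le N}|t_i|/|x|$ has a positive lower bound on $\mathcal M$, independent of $U$ and $n$.

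For the second claim, note that $\xi_k=a/2$. If $|t_k|\le a/4$, apply the Cauchy–Schwarz inequality to the $k$ differences on each side of index $k$. This gives
$$\langle J(t-\xi),t-\xi\rangle\ge2(a/4)^2/k=\kappa^2/(8k^2),$$
as required. Otherwise $|x|>a/(4\tau)$, and the first inequality in (5) suffices for small $\tau$.

*Step 2: hiding small coordinates.* Put $s(x)=\tau\sqrt{1+|x|^2}$, and define $E$ by
$$32E(x)=\sum_{i=0}^N\big(|t_i-t_{i+1}|-s(x)\big)_+^2-\frac{a^2}{2k}+(1+\sqrt\tau)|x|^2-\sum_{i=1}^N\big(|t_i|-s(x)\big)_+^2.\tag{7}$$
Each summand has the form $(|\ell(x)|-s(x))_+^2$ with $\ell$ affine, and has a locally Lipschitz gradient. We have $|\nabla s|\le\tau$ and $\|\nabla^2s\|\le\tau/\sqrt{1+|x|^2}$. Almost everywhere, the Hessian of the summand is therefore either $0$ or $2\nabla\ell\,\nabla\ell^{\top}+O(\tau)$.

Up to an error $O(\tau)$, the first sum in (7) thus has Hessian between $0$ and $8I$, and the last sum has Hessian between $0$ and $2I$. For small $\tau$, the term $\sqrt\tau|x|^2$ absorbs these errors. Hence $E$ is convex and $\nabla E$ is $\frac12$-Lipschitz.

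Each summand differs from $\ell(x)^2$ by at most $2s(x)|\ell(x)|$. So $|E-E_0|=O(\sqrt\tau)(1+|x|^2)$, and by (5) we may assume
$$|E-E_0|\le\tfrac12(1+E_0).\tag{8}$$

*Step 3: the problem.* By Moreau's theorem [24], a convex function with $1$-Lipschitz gradient is the proximal envelope of a closed convex function. Thus there is a closed convex $q$ with
$$E(z)=\min_y\{q(y)+\tfrac12|y-z|^2\},$$
the minimum being attained at $y=z-\nabla E(z)$. Since $\nabla E$ is a contraction, every $y$ arises in this way. Consequently
$$q(y)=\max_z\{E(z)-\tfrac12|y-z|^2\}.$$
Taking $z=y$ gives $q\ge E$. For an upper bound, use $E\le2E_0+\frac12$ and maximize along the eigenvectors of the Hessian of $2E_0$, whose eigenvalues are at most $\frac12$. With (8), we obtain
$$\tfrac12E_0-\tfrac12\le q\le4E_0+\tfrac12.\tag{9}$$

The problem has $f=0$ and
$$g(x)=F(x):=\max\Big\{q(x)-17,\ \ \tfrac14E_0(x)+\operatorname{dist}(x,\mathcal M)\Big\}.$$
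It is convex, with unique minimizer $\bar x$ and minimum value $0$.

If $F(x)<1$, then $E_0(x)<4$, so $q(x)-17<0$ by (9). Hence $F$ coincides near $x$ with the second function in the maximum. In particular, $F$ is partly smooth at $\bar x$ relative to $\mathcal M$, and $\partial F(\bar x)$ is the unit ball of the normal space.

Suppose $F(x)<1$ and $x\notin\mathcal M$, and let $v$ be the component of $x-\bar x$ normal to $\mathcal M$. The only subgradient at $x$ is $\frac14\nabla E_0(x)+v/|v|$. It has norm at least $1$, because $\langle\nabla E_0(x),v\rangle\ge0$. So $\bar x$ has margin $1$, and the problem is admissible.

Next let $x$ be early. We have $(d'+1)\kappa/k^2=\min\{p\kappa/k^2,\kappa/k\}\ge500$. So (5) and (6) give
$$E_0(x)\ge\frac{500^2}{8192\,\mu}>\frac{21}\mu>140+\frac{16}\mu.$$
Also $\operatorname{dist}(x,\mathcal M)\le\sqrt{E_0(x)/\mu}\le\frac18E_0(x)+2/\mu$. By (9), the first function in the maximum exceeds the second by at least $\frac18E_0(x)-\frac{35}2-2/\mu>0$. Therefore
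$$F=q-17\quad\text{near every early point.}\tag{10}$$

*Step 4: a random rotation.* Fix the method's seed, and choose $U$ uniformly at random. Let $E^{(j)}$ be obtained from (7) by deleting the summands with $i\ge j$ from both sums. It depends only on $u_1,\dots,u_j$.

Simulate the method by answering its $j$th query $z_j$, for $j<k$, with the point and value
$$y_j=z_j-\nabla E^{(j)}(z_j),\qquad E^{(j)}(z_j)-\tfrac12|\nabla E^{(j)}(z_j)|^2-17.$$
(Extend the method arbitrarily to histories that no problem produces.) Then $z_j$ depends only on $u_1,\dots,u_{j-1}$, and $y_j$ only on $u_1,\dots,u_j$.

Conditional on an initial set of columns, each later column is uniform on the unit sphere of a subspace of dimension at least $n-N$. By Chebyshev's inequality and a union bound, with probability at least $1-8kN/(\tau^2(n-N))$ we have
$$|\langle u_i,z_j\rangle|\le\tfrac\tau2|z_j|\quad(j\le k,\ i\ge j),\qquad|\langle u_i,y_j\rangle|\le\tfrac\tau2|y_j|\quad(j<k,\ i>j).$$
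For large $n$ this probability is at least $0.99$.

On this event all the points $z_j$ and $y_j$ are early. The deleted summands vanish near $z_j$, so $E=E^{(j)}$ there. Thus $z_j-y_j\in\partial q(y_j)$, and the simulated value is $q(y_j)-17$. By (10), $y_j=G(z_j)$ and the simulated value is $F(y_j)$. By induction, the simulation is the actual run of the method on $F$.

The conclusions now follow from (6) and $F\ge E_0/4$. Finally, averaging over the seed shows that some fixed $U$ gives them with probability at least $0.99$. □

## 5. Concluding Remarks

For convex problems and proximal gradient steps of fixed step size, the finite identification proved in [5] can be achieved in $O(\min\{\sqrt{(d+1)\kappa},\kappa\})$ steps, and this order cannot be improved. Theorems 6 and 8 also describe the objective values when $d<\kappa$. Up to order $\sqrt{(d+1)\kappa}$ calls, the optimal worst-case gap after $k$ calls has order $LD^2/k^2$, just as without partial smoothness. Beyond a constant multiple of that threshold, it decays faster than any power of $k$.

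Two questions remain open here. One is whether the upper bound can be attained with inexpensive iterations. The other is how the complexity depends on $d$ when $g$ is completely known and only gradients of $f$ are counted. Theorem 1(i) still applies in that model, but Theorem 8 does not.
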